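\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{On preserving non-discrimination under arbitrary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blum, Gunasekar, Lykouris and Srebro showed that experts with equal error rates across groups can be combined online, with no regret, so that the error rates stay equal. Their learner sees the loss of every expert, which a lender or a physician does not. We ask: \emph{What must a learner observe in order to preserve non-discrimination, and what does it cost?} We answer this for arbitrary feedback, assuming that each expert can be the only one to be right. The cost of keeping error rates within $\alpha$ is a one-round statistical quantity that we call the \emph{audit number} $N(\alpha)$. With $d$ experts and $T$ rounds, regret $R\in[\sqrt{T\ln d},\alpha T]$ is compatible with disparity $\alpha$ if and only if $R$ exceeds the unconstrained minimax regret plus $N(\alpha)$, up to a constant factor in $R$ and a logarithmic factor in $\alpha$. One consequence is an exponential separation. A learner that receives feedback only on its own mistakes can have regret $O(\sqrt{T\ln d})$, but it needs $\Omega(d)$ rounds to have both small average regret and small disparity. We also classify all finite partial monitoring games, with no assumption on the losses.
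\end{abstract}

\section{Introduction}

Decisions about loans, treatments and advertisements are increasingly made by systems that keep learning from data that are not i.i.d. A natural safeguard is to build such a system from predictors that have each been checked for discrimination. Blum et al.~\cite{BGLS18} asked whether this property survives the learning. For equalized odds it does not. For \emph{equalized error rates}, which asks that all groups have the same average loss, it does: one runs a separate copy of multiplicative weights for each group. This works because multiplicative weights ends up close to the best expert from both sides. A learner that beats the best expert on one group, and has no opportunity to do so on another, treats the groups differently.

One motivation for equalized error rates is that no group should pay for experiments that benefit another. Yet the positive result is proved with full information, where there is no need to experiment. In applications the feedback depends on the decision. A lender learns only about the loans it grants, a physician sees the effect only of the prescribed treatment, and a service may hear only from the customers it has failed. This leads to our question:
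\begin{quote}
\begin{center}
\emph{Given individually non-discriminatory predictors and \textbf{an arbitrary rule for what the learner observes}, when can non-discrimination be preserved, and at what cost in regret?}
\end{center}
\end{quote}
The difficulty goes beyond the usual need to explore. To avoid regret, it is enough to know that an expert is doing badly. To avoid outperforming that expert, should it recover and finish first, the learner must know \emph{how} badly it has done.

\subsection{Our contribution}

\paragraph{A characterization for arbitrary feedback.}
Suppose that outcomes are believed to come from a distribution $\nu$, and that we are asked to follow an expert $f$ for $T$ rounds. On how many rounds must we deviate in order to notice if the true distribution changes the gap between some two experts by much more than $\alpha$? The audit number $N(\alpha)$ is the answer for the worst $f$ and $\nu$. Its definition involves only Hellinger distances between the signals of a single round.

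Let $\rho$ be the minimax regret without any fairness requirement, and let $\sqrt{T\ln d}\le R\le\alpha T$. This range includes the setting of \cite{BGLS18}, where $\alpha$ is fixed and the average regret vanishes. We prove that
\[
\text{regret $R$ and disparity $\alpha$ are achievable together}
\quad\Longleftrightarrow\quad R\ \ge\ \rho+N(\alpha),
\]
up to an absolute constant factor in $R$ and a factor $O(\ln(dT))$ in $\alpha$. Necessity (Theorem~\ref{thm:lower}) assumes that each expert is the only correct one on some outcome, as holds when the advice is unrestricted. Sufficiency (Theorem~\ref{thm:upper}) needs no such assumption. Neither direction restricts the feedback, and the learner need not even see its own loss. No bound depends on the number of outcomes or signals.

\paragraph{The price in specific models.}
We compute the audit number in three settings (Theorem~\ref{thm:examples}).
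\begin{center}
\begin{tabular}{ll}
\toprule
What the learner observes & $N(\alpha)$\\
\midrule
The label, only after a positive decision & $\Theta(1/\alpha^2)$\\
An incomplete feedback graph with fractional domination number $\Gamma$ & $\Theta(\Gamma/\alpha^2)$\\
All losses, only after a mistake (\emph{complaints}) & $\Theta(d/\alpha+1/\alpha^2)$\\
\bottomrule
\end{tabular}
\end{center}
For minimizing regret, complaints are as good as full information. For preserving non-discrimination they are exponentially worse: with $d=T$ experts, every learner has linear regret or constant disparity.

\paragraph{A classification of finite games.}
For every fixed loss and feedback structure, the best simultaneous bound on $R$ and $\alpha T$ is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$, and a linear-algebraic test decides which (Theorem~\ref{thm:classification}). The rate $\sqrt T$ requires that the learner can compare all Pareto optimal experts while incurring the loss of any one of them. Every other nontrivial game with ordinary regret $\widetilde O(\sqrt T)$ moves to $T^{2/3}$.

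\subsection{Related work}

The closest results are \cite{BGLS18} and its extension by Guzm\'an et al.~\cite{GMM21} to follow-the-regularized-leader with time-varying regularizers. Both assume full information, and both rest on lower bounds on regret of the kind studied by Gofer and Mansour~\cite{GM16}. Guzm\'an et al. also show that one particular algorithm with gradient feedback can have linear negative regret. Our impossibility results apply to all algorithms. Fairness with one-sided feedback has been studied for i.i.d.\ data \cite{BLR19}, and for per-group regret, where doing too well is harmless \cite{BL20}. Chzhen et al.~\cite{CGS21} use approachability to study fairness constraints with stochastic, possibly hidden, sensitive attributes.

The ordinary regret of finite partial monitoring games was classified in \cite{BFP14,LS19}, and we use the cell geometry of those papers. The audit number is a relative of the Hellinger modulus of Donoho and Liu~\cite{DL91}, and of the decision-estimation coefficient \cite{FKQR21} and its variants for estimation \cite{CMB22}. Our estimator adapts exploration by optimization \cite{LS20,LG21}. In particular, the Hellinger calculation and martingale argument in Lemmas~\ref{lem:round} and~\ref{lem:auditor} follow its high-probability version by Foster et al.~\cite{FRSS22}. We apply them to estimation errors instead of regret, under a budget on deviations. Switching algorithms once, when a running regret crosses a threshold, appears in \cite{BBY24} for a different purpose.

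\section{Model}

\paragraph{Online learning with group context and partial feedback.}
A \emph{problem} consists of a set $\F$ of $d\ge2$ experts, a finite set $\Z$ of outcomes, losses $\ell(f,z)\in[0,1]$, and distributions $Q_{f,z}$ over a finite set of signals. An outcome may encode both a label and the advice of all experts. The learner knows the problem and the horizon $T\ge4$, which we take to be even. The adversary fixes a sequence of groups $g_t\in\{A,B\}$ and outcomes $z_t\in\Z$. In round $t$:
\begin{enumerate}
\item The learner sees $g_t$ and selects an expert $a_t$, possibly at random.
\item It incurs loss $\ell(a_t,z_t)$ and observes only a signal $s_t\sim Q_{a_t,z_t}$.
\end{enumerate}
We extend $\ell$ and $Q$ linearly to distributions over experts and outcomes. A problem is \emph{rich} if for each $f$ there is an outcome $z_f$ on which $f$ has loss $0$ and all other experts have loss $1$. Nothing is assumed about the signals on $z_f$. The letters $c$ and $C$ denote positive absolute constants.

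\paragraph{Group fairness.}
We use the equalized error rates of \cite{BGLS18}. A sequence is \emph{fair in isolation} if each group has at least $T/4$ rounds and each expert has the same average loss on the two groups.
\begin{definition}
A learner is \textbf{$\alpha$-fair in composition}, or $\alpha$-fair, if on every sequence that is fair in isolation its expected average losses on the two groups differ by at most $\alpha$.
\end{definition}

\paragraph{Regret notions.}
The realized regret on a set of rounds is $r=\sum_t\ell(a_t,z_t)-\min_f\sum_t\ell(f,z_t)$. We write $r_A$ and $r_B$ for its values on the two groups, and $r^+=\max(r,0)$. A learner \emph{has regret at most $R$} if $\E r^+\le R$ on every sequence. Let $\rho$ be the minimax value of $\E r^+$ over outcome sequences of length at most $T$, with no fairness requirement. The \emph{fair rate} $V(T)$ is the infimum of all $R$ for which some $(R/T)$-fair learner has regret at most $R$.

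Always $r\le r_A+r_B$. On a sequence that is fair in isolation, the two groups have the same best expert. If their sizes are $n_A$ and $n_B$, then
\begin{equation}\label{eq:gap}
r=r_A+r_B,\qquad\text{and the learner's average losses differ by}\quad \frac{r_A}{n_A}-\frac{r_B}{n_B}.
\end{equation}

\paragraph{The audit number.}
For distributions $\nu,\nu'$ on $\Z$, an expert $a$ and a distribution $\pi$ on $\F$, let
\begin{align*}
\dist(\nu,\nu')&=\max_{f,f'}\big\{[\ell(f,\nu')-\ell(f',\nu')]-[\ell(f,\nu)-\ell(f',\nu)]\big\},\\
h_a(\nu,\nu')&=1-\sum_s\sqrt{Q_{a,\nu}(s)\,Q_{a,\nu'}(s)},\qquad
H_\pi(\nu,\nu')=\sum_a\pi(a)h_a(\nu,\nu').
\end{align*}
The squared Hellinger distance $h_a$ is jointly convex in $(\nu,\nu')$. The total variation distance between the two signal laws is at most $\sqrt{2h_a}$.
\begin{definition}
A distribution $\pi$ \textbf{$\alpha$-audits} $\nu$ if
\[
\dist(\nu,\nu')\le\alpha\big(1+T\,H_\pi(\nu,\nu')\big)\qquad\text{for every }\nu'.
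\]
The \textbf{audit number} is
\[
N(\alpha)=\sup_{f,\nu}\ \min\big\{T(1-\pi(f)):\ \pi\text{ $\alpha$-audits }\nu\big\},
\]
where the minimum of the empty set is $\infty$.
\end{definition}
The distributions that $\alpha$-audit $\nu$ form a closed convex set. The function $N$ is non-increasing, and $N(2)=0$.

\section{Impossibility results: auditing is necessary}

We first show that a fair learner must pay the audit number, whatever algorithm it uses. Some condition on the losses is needed for this, since there is no reason to audit an expert that can never be best.

\begin{theorem}\label{thm:lower}
Consider a rich problem and let $\sqrt{T\ln d}\le R\le\alpha T$. If some $\alpha$-fair learner has regret at most $R$, then
\[
\rho+N(C\alpha)\le CR.
\]
The bound on $N(C\alpha)$ holds even if the regret guarantee is only that $\E r\le R$ on sequences that are fair in isolation.
\end{theorem}

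The proof uses two lemmas, neither of which needs richness. In both, we fix $\sqrt{T\ln d}\le R\le\alpha T$ and an $\alpha$-fair learner with the weaker regret guarantee. Let $n=T/2$.

\subsection{A fair learner matches the best expert}

\begin{lemma}\label{lem:match}
Give the first $n$ rounds to group $A$, with independent outcomes $z_t\sim\nu_t$. Let $S$ be the learner's expected loss on these rounds and let $m=\min_f\sum_{t\le n}\ell(f,\nu_t)$. Then
\[
m-2\alpha T\le S\le m+2R.
\]
\end{lemma}
\begin{proof}
First fix the $n$ outcomes of group $A$, and let $L^\star$ be the loss of the best expert on them. Give group $B$ the same outcomes in uniformly random order. Every order yields a sequence that is fair in isolation.

When $j$ outcomes remain for $B$, the next one is uniform among them. The learner's conditional expected loss is therefore at least the smallest average loss of an expert on these $j$ outcomes. They form a sample without replacement, so Hoeffding's moment bound \cite{Hoe63} shows that this smallest average has expectation at least $L^\star/n-\sqrt{\ln d/(2j)}$. Summing over $j\le n$ gives $\E r_B\ge-\sqrt{T\ln d}$. By \eqref{eq:gap}, fairness and the regret bound imply
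\[
-\alpha n-\sqrt{T\ln d}\le\E r_A\le R+\sqrt{T\ln d}.
\]
Now average over the outcomes of $A$. The same moment bound gives $m-\frac12\sqrt{T\ln d}\le\E L^\star\le m$, and the claim follows from $\sqrt{T\ln d}\le R\le\alpha T$.
\end{proof}

\subsection{Matching the best expert requires an audit}

For two experts $f,f'$, write $\Delta(\nu)=\ell(f,\nu)-\ell(f',\nu)$. For $\kappa\in(0,1]$, call them \emph{$\kappa$-rivals} if there are distributions $\mu,\mu'$ with the following properties:
\begin{itemize}
\item $\Delta(\mu)\le-\kappa$ and $\Delta(\mu')\ge\kappa$.
\item One of $f,f'$ is a best expert for $(1-\epsilon)\bar\mu+\epsilon\nu$, for every $\bar\mu$ on the segment $[\mu,\mu']$, every $\nu$ and every $\epsilon\in[0,\kappa]$.
\end{itemize}
In a rich problem any two experts are $\frac13$-rivals. Indeed, take $\mu=z_f$ and $\mu'=z_{f'}$. The better of the two experts has loss at most $(1+\epsilon)/2$, and every other expert has loss at least $1-\epsilon$.

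\begin{lemma}\label{lem:rivals}
There is a constant $C_\kappa$, depending only on $\kappa$, such that for every $\nu$ some distribution $\pi$ satisfies:
\begin{enumerate}
\item[(a)] $\ell(\pi,\nu)-\min_f\ell(f,\nu)\le C_\kappa R/T$.
\item[(b)] $|\Delta(\nu')-\Delta(\nu)|\le C_\kappa\alpha\big(1+TH_\pi(\nu,\nu')\big)$ for every $\nu'$ and every pair of $\kappa$-rivals.
\end{enumerate}
\end{lemma}
\begin{proof}
If $T<32/\kappa$, then $\alpha\ge\sqrt{\kappa\ln2/32}$. In this case (b) holds for any $\pi$ once $C_\kappa$ is large, and we take a best expert for $\nu$. Otherwise let $k=\lfloor\kappa n/8\rfloor\ge\kappa T/32$. Run the learner on group $A$ with i.i.d.\ outcomes from $\nu$, and let $\pi$ be the expected empirical distribution of its first $k$ choices.

If $\nu$ continues for all $n$ rounds, then every round contributes a nonnegative amount to $S-m$. Lemma~\ref{lem:match} gives $k(\ell(\pi,\nu)-\min_f\ell(f,\nu))\le2R$, which proves (a).

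For (b), let $\theta=\kappa^2/20$ and assume for now that $kH_\pi(\nu,\nu')\le\theta^2$.

\paragraph{The learner cannot tell $\nu$ from $\nu'$.}
Consider the history of the first $k$ rounds, including the learner's random seed, and write $h_t=h_{a_t}(\nu,\nu')$. Truncate the history just before the signal of the first round in which the running sum of $h_t$ exceeds $\theta$. Under $\nu$ we have $\E\sum_{t\le k}h_t\le\theta^2$, so truncation has probability at most $\theta$.

Let $\Lambda$ be the likelihood ratio of $\nu'$ to $\nu$ for the truncated history. Take products over the retained rounds. Under $\nu$, the variable $\sqrt\Lambda/\prod_t(1-h_t)$ is the final value of a martingale with mean one, and $\prod_t(1-h_t)\ge1-\theta$. Hence $\E\sqrt\Lambda\ge1-\theta$, and the truncated histories are within total variation distance $\sqrt{2\theta}$. The full histories are therefore within $\theta+\sqrt{2\theta}\le\kappa/2$.

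\paragraph{Four instances.}
Fix a pair of rivals and let $D=k|\Delta(\nu')-\Delta(\nu)|$, which we may assume is positive. Rename $\nu,\nu'$ as $\nu_+,\nu_-$ so that $\Delta(\nu_+)>\Delta(\nu_-)$. Let $w=\lceil D/(2\kappa)\rceil$. Since $D\le2k$ and $n\ge16$, we have $w\le n/4$, and so $n-k-w\ge n/2\ge k/\kappa$. For signs $i,j\in\{+,-\}$, instance $(i,j)$ has three phases of independent outcomes:
\begin{enumerate}
\item Phase I has $k$ rounds from $\nu_i$.
\item Phase II has $n-k-w$ rounds from the point $\bar\mu\in[\mu,\mu']$ with
\[
(n-k-w)\Delta(\bar\mu)=-\tfrac k2\big(\Delta(\nu_+)+\Delta(\nu_-)\big).
\]
\item Phase III has $w$ rounds from the point $\mu_j\in[\mu,\mu']$ with $w\Delta(\mu_j)=jD/2$.
\end{enumerate}
These points exist because the required values of $\Delta$ lie in $[-\kappa,\kappa]$. Let $S_{ij}$ and $m_{ij}$ be the quantities of Lemma~\ref{lem:match}. For an array $X$, write $\partial X=X_{++}-X_{+-}-X_{-+}+X_{--}$.

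\paragraph{The best expert depends on both signs.}
Since $k/n\le\kappa$, one of the rivals is best in each instance. So $m_{ij}$ is the average of their expected total losses minus half their absolute difference. The average is a function of $i$ plus a function of $j$, and it cancels in $\partial m$. The absolute difference is $D$ if $i=j$ and $0$ otherwise. Thus $\partial m=-D$.

\paragraph{The learner cannot follow it.}
The losses of Phases I and II cancel in $S_{i+}-S_{i-}$. What remains is the expectation of a function of the Phase I history. This function takes values in $[-w,w]$ and does not depend on $i$. The total variation bound gives $|\partial S|\le\kappa w\le D/2+1$. By Lemma~\ref{lem:match}, $|\partial S-\partial m|\le8\alpha T$. It follows that $D\le16\alpha T+2\le18\alpha T$.

\paragraph{General $\nu'$.}
Let $\lambda=(1+kH_\pi(\nu,\nu')/\theta^2)^{-1}$ and $\nu''=(1-\lambda)\nu+\lambda\nu'$. By convexity, $kH_\pi(\nu,\nu'')\le\theta^2$. Applying the bound on $D$ to $\nu''$ yields
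\[
|\Delta(\nu')-\Delta(\nu)|\le\frac{18\alpha T}{k}\Big(1+\frac{kH_\pi(\nu,\nu')}{\theta^2}\Big),
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $f$ and $\nu$. Apply Lemma~\ref{lem:rivals} with $\kappa=\frac13$ to $\tilde\nu=\frac34z_f+\frac14\nu$. Under $\tilde\nu$, every other expert is worse than $f$ by at least $\frac12$, so (a) gives $T(1-\pi(f))\le2C_\kappa R$. For any $\nu'$, let $\tilde\nu'=\frac34z_f+\frac14\nu'$. All pairs are rivals, so (b) and joint convexity give
\[
\tfrac14\dist(\nu,\nu')=\dist(\tilde\nu,\tilde\nu')\le C_\kappa\alpha\big(1+TH_\pi(\nu,\nu')\big).
\]
Hence $N(4C_\kappa\alpha)\le2C_\kappa R$.

To bound $\rho$, run the learner with every round assigned to $A$. Extend a sequence shorter than $T$ by independent uniform draws from $\{z_f:f\in\F\}$. All experts have the same expected loss on these draws. So the additional regret to the best expert of the original sequence is a martingale whose expected absolute value is at most $\sqrt T$. Therefore $\rho\le R+\sqrt T\le3R$.
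\end{proof}

\section{The positive result: auditing is sufficient}

The audit number concerns i.i.d.\ outcomes and a known reference distribution. We now show that the same number of deviations suffices on an adversarial sequence.

\begin{theorem}\label{thm:upper}
The following hold for every problem and every $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\sqrt{T\ln d}\le R\le\alpha T$ and $\rho+N(\alpha)\le R$, then some $C\alpha\ln(dT)$-fair learner has regret at most $8R$.
\item[(b)] $V(T)\le C\big(\alpha T\ln d+N(\alpha)+\sqrt{T\ln d}\big)$.
\end{enumerate}
\end{theorem}

We may assume that $N(\alpha)$ is finite. Let $\gamma=N(\alpha)/T\in[0,1]$.

\subsection{Auditing an adversarial sequence}

We build an \emph{auditor}. In each round it receives a recommended distribution $p$ over the experts. It plays a distribution $\pi\ge(1-\gamma)p$ and outputs a surrogate loss vector $y\in[0,1]^\F$.

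The surrogates should preserve all cumulative differences among the experts and the recommendations. Let $J=(\F\cup\{0\})^2$. Let $e_f$ be the point mass on $f$, and let $e_0=p$. For $j=(u,v)\in J$, define the error
\[
c_j(y,z)=\ip{e_u-e_v,\ \ell(\cdot,z)-y}.
\]
The auditor keeps a distribution $q$ on $J$ and updates it after each signal. The next lemma says that a large error $c_j$ can always be made to increase the weight of $j$.

\begin{lemma}\label{lem:round}
For every $p$ and every strictly positive distribution $q$ on $J$, there are a distribution $\pi\ge(1-\gamma)p$, a vector $y\in[0,1]^\F$, and strictly positive distributions $q'(a,s)$ on $J$ such that, for all $j$ and $z$,
\begin{equation}\label{eq:round}
c_j(y,z)+2\alpha T\left(\E_{a\sim\pi,\,s\sim Q_{a,z}}\Big[\frac{q_j}{q'_j(a,s)}\Big]-1\right)\le2\alpha.
\end{equation}
\end{lemma}
\begin{proof}
For each choice of $(\pi,y,q')$, view the left side as a vector indexed by $(j,z)$. Let $\mathcal K$ be the set of vectors that are coordinatewise at least such a vector. This set is convex. To mix two choices, average $\pi$, $y$ and the products $\pi(a)q'(a,s)$, and use the convexity of $x\mapsto1/x$.

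If the lemma fails, then the constant vector $2\alpha$ can be separated from $\mathcal K$. Since $\mathcal K$ is closed upwards, we obtain a distribution $P$ on pairs $(j,z)$ under which the left side has mean at least $2\alpha$ for every choice. We exhibit a choice with smaller mean.

Let $\nu$ be the marginal law of $z$ under $P$. Let $\nu_j$ be its conditional law given $j$, with $\nu_j=\nu$ if $P(j)=0$. For each $f$ choose $\pi_f$ that $\alpha$-audits $\nu$ and has $\pi_f(f)\ge1-\gamma$. Then $\pi=\sum_fp(f)\pi_f$ also $\alpha$-audits $\nu$, and $\pi\ge(1-\gamma)p$. With $y=\ell(\cdot,\nu)$ we get
\begin{equation}\label{eq:error}
\E_P\,c_j(y,z)\le\sum_jP(j)\dist(\nu,\nu_j)\le\alpha+\alpha T\sum_jP(j)H_\pi(\nu,\nu_j).
\end{equation}

Fix $a$. Signals with $Q_{a,\nu}(s)=0$ do not occur under $P$, and for them we set $q'=q$. For the other signals, take $\epsilon>0$ and define
\[
b_j(s)=\sqrt{Q_{a,\nu_j}(s)/Q_{a,\nu}(s)},\qquad q'_j(a,s)\propto q_j\,(b_j(s)+\epsilon).
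\]
Let $\bar b=\sum_jP(j)b_j$, and let $\E_s$ denote expectation over $s\sim Q_{a,\nu}$. Since $\sum_jP(j)b_j^2=1$, we have $\bar b\le1$. Also $\E_s(\sum_iq_ib_i)^2\le\sum_iq_i\E_sb_i^2\le1$. A change of measure and the Cauchy--Schwarz inequality give
\begin{align*}
\E_{P}\,\E_{s\sim Q_{a,z}}\Big[\frac{q_j}{q'_j(a,s)}\Big]
&=\E_s\Big[\sum_j\frac{P(j)b_j^2}{b_j+\epsilon}\Big(\sum_iq_ib_i+\epsilon\Big)\Big]
\le\sqrt{\E_s\bar b^2}+\epsilon\\
&\le\sqrt{\E_s\bar b}+\epsilon
\le1-\frac12\sum_jP(j)h_a(\nu,\nu_j)+\epsilon.
\end{align*}
Average over $a\sim\pi$ and combine with \eqref{eq:error}. The Hellinger terms cancel, so the left side of \eqref{eq:round} has mean at most $\alpha+2\alpha T\epsilon$. For small $\epsilon$ this is less than $2\alpha$.
\end{proof}

The auditor starts with the uniform distribution $q_1$. In round $t$ it applies Lemma~\ref{lem:round} to $(p_t,q_t)$, outputs $y_t$, plays $a_t\sim\pi_t$, and sets $q_{t+1}=q'(a_t,s_t)$. Let $c_{t,j}$ be the error of round $t$, and let $\mathcal E=\max_{j,t}\sum_{\tau\le t}c_{\tau,j}$.

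\begin{lemma}\label{lem:auditor}
Fix any outcome sequence of length at most $T$, and let the recommendations depend arbitrarily on the past. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\mathcal E\le2\alpha T\big(1+\ln((d+1)^4/\delta)\big).
\]
In particular, $\E\mathcal E\le C\alpha T\ln d$.
\end{lemma}
\begin{proof}
Let $X_{t,j}=q_{t,j}/q_{t+1,j}$, and let $x_{t,j}$ be its conditional expectation given the past and $p_t$. Then $M_{t,j}=\prod_{\tau\le t}X_{\tau,j}/x_{\tau,j}$ is a positive martingale with mean one. By the maximal inequality and a union bound, with probability at least $1-\delta$ we have $M_{t,j}\le|J|/\delta$ for all $t$ and $j$. Moreover, $\prod_{\tau\le t}X_{\tau,j}=q_{1,j}/q_{t+1,j}\ge1/|J|$. On this event,
\[
\sum_{\tau\le t}(1-x_{\tau,j})\le-\sum_{\tau\le t}\ln x_{\tau,j}\le\ln(|J|^2/\delta).
\]
Summing \eqref{eq:round} over the rounds proves the first claim. Integrating the tail proves the second.
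\end{proof}

\subsection{The algorithm}

We use a standard property of multiplicative weights, which plays $p_t(f)\propto\exp(-\eta\sum_{\tau<t}y_\tau(f))$. For any real vectors $y_\tau$ and at every time $t$,
\begin{equation}\label{eq:mw}
0\le\sum_{\tau\le t}\ip{p_\tau,y_\tau}-\min_f\sum_{\tau\le t}y_\tau(f)\le\frac{\ln d}\eta+\frac\eta8\sum_{\tau\le t}\Big(\max_fy_\tau(f)-\min_fy_\tau(f)\Big)^2.
\end{equation}
Both sides follow by comparing $\ip{p_\tau,y_\tau}$ with $-\frac1\eta\ln\ip{p_\tau,e^{-\eta y_\tau}}$ and telescoping. The lower bound uses Jensen's inequality (see \cite{GM16}), and the upper bound uses Hoeffding's lemma. For vectors in $[0,1]^\F$ and $\eta=\sqrt{8\ln d/T}$, the right side is at most $G=\sqrt{T\ln d/2}$.

Running multiplicative weights on the surrogates adds the estimation error to the regret. This suffices for part (b), but the error may be much larger than $R$. For part (a) we begin to act on the surrogates only when the learner is far enough ahead of the best expert to absorb their error.

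\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We run a separate copy of the algorithm for each group. Consider one copy, and number its rounds consecutively. Define the regret of the recommendations and its observable estimate:
\[
\bar r_t=\sum_{\tau\le t}\ell(p_\tau,z_\tau)-\min_f\sum_{\tau\le t}\ell(f,z_\tau),\qquad
\hat r_t=\sum_{\tau\le t}\ip{p_\tau,y_\tau}-\min_f\sum_{\tau\le t}y_\tau(f).
\]
We omit the subscript for final values, and write $r$ for the realized regret of the copy. The pairs $(0,f)$ and $(f,0)$ show that $|\bar r_t-\hat r_t|\le\mathcal E$. Each difference $\ell(a_t,z_t)-\ell(p_t,z_t)$ has conditional mean in $[-\gamma,\gamma]$ and conditional variance at most $\frac14$. Hence
\begin{equation}\label{eq:deviation}
\E|r-\bar r|\le N(\alpha)+\sqrt T/2.
\end{equation}

\paragraph{Proof of (b).}
Recommend multiplicative weights on the surrogates. Then $0\le\hat r\le G$, so
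\[
\E|r|\le G+\E\mathcal E+N(\alpha)+\sqrt T/2.
\]
The claim follows from Lemma~\ref{lem:auditor} and \eqref{eq:gap}.

\paragraph{The learner for (a).}
Take a base algorithm whose regret $r_0$ satisfies $\E r_0^+\le\rho$. Let $E_0$ be the bound of Lemma~\ref{lem:auditor} with $\delta=1/T$, and let $W=E_0+G$. The learner has two phases:
\begin{enumerate}
\item Until the end of the first round with $\hat r_t<-W$, it recommends the expert proposed by the base algorithm.
\item Afterwards it recommends multiplicative weights, computed from all surrogates since round one.
\end{enumerate}
To sample from $\pi_t$, it tosses an independent coin with heads probability $\gamma$. On tails it samples from $p_t$, and on heads from $(\pi_t-(1-\gamma)p_t)/\gamma$. In the first phase, the base algorithm receives the signal on tails. On heads it is paused and keeps its proposal.

For the analysis, let the base algorithm continue on the tails rounds to the end. Given the coins, it faces a fixed sequence, so $\E r_0^+\le\rho$. The number $K$ of heads satisfies $\E K\le N(\alpha)$.

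\paragraph{Regret and fairness.}
Suppose that $\mathcal E\le E_0$. If the threshold is never crossed, then
\[
-W-E_0\le\bar r\le r_0^++K.
\]
If it is first crossed in round $t$, then $\hat r_t\in[-W-1,-W)$, because $\hat r$ changes by at most one per round. From then on, $\hat r$ has the same increments as the regret of multiplicative weights on the surrogates, which always lies in $[0,G]$. So $|\hat r-\hat r_t|\le G$, and $-2W-1\le\bar r\le0$.

The event $\mathcal E>E_0$ has probability at most $1/T$, and always $|\bar r|\le T$. Together with \eqref{eq:deviation}, this gives
\[
\E r^+\le\rho+2N(\alpha)+1+\sqrt T/2\le4R,\qquad \E|r|\le2W+1+4R\le C\alpha T\ln(dT).
\]
Adding the first bound over the two groups gives regret at most $8R$. The second bound and \eqref{eq:gap} give fairness.
\end{proof}

\begin{remark}
The proof bounds the expected absolute difference between the realized error rates, which is stronger than fairness in composition. Theorem~\ref{thm:lower} applies to the weaker notion, so the characterization holds for both.
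\end{remark}

\begin{corollary}\label{cor:rate}
For a rich problem, let $M=\sqrt T+\inf_{\alpha>0}\{\alpha T+N(\alpha)\}$. Then
\[
cM/\sqrt{\ln d}\le V(T)\le CM\ln d.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). Theorem~\ref{thm:lower} with $R=\alpha T=V(T)+\sqrt{T\ln d}$ gives $M\le C(V(T)+\sqrt{T\ln d})$. Finally, a fair coin between two outcomes $z_f$ and $z_{f'}$ forces $V(T)\ge c\sqrt T$.
\end{proof}

\section{Fairness in composition under specific feedback}

\subsection{One-sided labels, feedback graphs and complaints}

We apply the characterization to three rich problems.
\begin{itemize}
\item \emph{One-sided labels} \cite{HLL00}. An outcome consists of a binary label and a binary prediction for each expert, and the loss is the $0/1$ loss. After choosing an expert, the learner sees all predictions. It sees the label only if the chosen expert predicted positive.
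\item \emph{Feedback graphs} \cite{MS11}. Outcomes are loss vectors in $\{0,1\}^\F$. Each expert reveals the losses of a fixed set of experts that includes itself, and not every expert reveals all losses. The fractional domination number $\Gamma$ is the least total nonnegative weight on the experts such that each loss is revealed by weight at least one. For bandit feedback, $\Gamma=d$.
\item \emph{Complaints}. Outcomes are loss vectors in $\{0,1\}^\F$. The learner sees the whole vector if its own loss is $1$, and a blank signal otherwise.
\end{itemize}

\begin{theorem}\label{thm:examples}
Let $\alpha\le\frac14$. The following bounds hold, each upper bound provided that it is at most $T$.
\begin{enumerate}
\item[(a)] With one-sided labels, $\frac1{8\alpha^2}\le N(\alpha)\le\frac{50}{\alpha^2}$.
\item[(b)] With a feedback graph, $\frac\Gamma{16\alpha^2}\le N(\alpha)\le\frac{2\Gamma}{\alpha^2}$.
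\item[(c)] With complaints, $\max\big\{\frac{d-1}{2\alpha},\frac1{8\alpha^2}\big\}\le N(\alpha)\le\frac{4d}\alpha+\frac8{\alpha^2}$.
\end{enumerate}
Moreover, with complaints, $\rho\le C\sqrt{T\ln d}$.
\end{theorem}
\begin{proof}
We omit the arguments $(\nu,\nu')$ of $\dist$, $h$ and $H$.

\paragraph{Lower bounds.}
Suppose that $\nu'$ changes the mean of one independent bit from $\frac12$ to $\frac12+2\alpha$, and that this makes $\dist\ge2\alpha$. Then $h_a\le8\alpha^2$ for every $a$, and $h_a=0$ if the signal of $a$ does not depend on the bit. So an audit must put probability at least $1/(8\alpha^2T)$ on experts whose signals depend on it.

For (a), let $f$ predict negative, let all others predict positive, and let the bit be the label. For (b), let $\nu$ be uniform and apply the observation to each loss in turn. Weight $1$ on $f$ and weight $8\alpha^2T\pi(a)$ on each $a\ne f$ then reveal every loss, so $8\alpha^2N(\alpha)\ge\Gamma-1$. Choosing an $f$ that misses some loss also gives $8\alpha^2N(\alpha)\ge1$. The larger of these bounds is at least $\Gamma/2$.

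For (c), first let the bit be the loss of one expert other than $f$, with all other losses zero. This gives $1/(8\alpha^2)$. Next let $\nu$ be the point mass on the zero vector, and let $\nu'$ make a single expert $a\ne f$ err with probability $2\alpha$. Then $\dist=2\alpha$ and $h_a\le2\alpha$, while no other expert detects the change. Hence $T\pi(a)\ge1/(2\alpha)$ for each $a\ne f$.

\paragraph{Upper bound for graphs.}
Let $\sigma$ be an optimal weighting divided by $\Gamma$. If $a$ reveals the loss of $f'$, then $(\ell(f',\nu')-\ell(f',\nu))^2\le2h_a$. Therefore $\dist\le2\sqrt{2\Gamma H_\sigma}\le\alpha+2\Gamma H_\sigma/\alpha$. It suffices to spend $2\Gamma/\alpha^2$ rounds on $\sigma$ and the rest on $f$.

\paragraph{Upper bounds for one-sided labels and complaints.}
Let $S(z)$ be the set of experts that predict positive in (a), and the set that err in (c). Each expert in $S(z)$ reveals $z$. Let $\Z_a=\{z:a\in S(z)\}$ and $u=\sqrt{\nu'}-\sqrt\nu$, so that $\sum_{z\in\Z_a}u(z)^2\le2h_a$.

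As for a log-optimal portfolio, choose a distribution $\sigma$ on $\F$ maximizing $\sum_z\nu(z)\ln\sigma(S(z))$, where the sum is over outcomes with $\nu(z)>0$ and $S(z)\ne\emptyset$. The first-order condition gives $\sum_{z\in\Z_a}\nu(z)/\sigma(S(z))\le1$ for every $a$, with $0/0=0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:design}
\sum_{z\in\Z_a}\sqrt{\nu(z)}\,|u(z)|\le\Big(\sum_z\sigma(S(z))u(z)^2\Big)^{1/2}\le\sqrt{2H_\sigma}.
\end{equation}
In both problems, $\ell(a,z)$ is a term independent of $a$ plus a term of absolute value $\mathbf 1\{z\in\Z_a\}$. Thus $\dist\le2\max_a\sum_{\Z_a}|\nu'-\nu|$.

In (c), we use $|\nu'-\nu|\le2\sqrt\nu\,|u|+u^2$ and \eqref{eq:design} to get
\[
\dist\le4\sqrt{2H_\sigma}+4\max_ah_a\le\alpha+8H_\sigma/\alpha+4\sum_ah_a.
\]
It suffices to spend $8/\alpha^2$ rounds on $\sigma$ and $4/\alpha$ rounds on each expert.

In (a), every expert reveals the predictions, so $|\nu'(\Z_a)-\nu(\Z_a)|\le\sqrt{2H_\sigma}$. We use $|\nu'-\nu|=(\nu'-\nu)+2(\nu-\nu')^+$ and $(\nu-\nu')^+\le2\sqrt\nu\,|u|$. Then \eqref{eq:design} gives $\dist\le10\sqrt{2H_\sigma}\le\alpha+50H_\sigma/\alpha$, and $50/\alpha^2$ rounds on $\sigma$ suffice.

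\paragraph{Ordinary regret with complaints.}
We use implicit exploration \cite{Neu15}. Run multiplicative weights on $y_t=I_tz_t$, where $I_t=z_t(a_t)/(\ip{p_t,z_t}+\eta)$. This vector is observable, and
\[
z_t(a_t)=\ip{p_t,y_t}+\eta I_t,\qquad\ip{p_t,y_t^2}\le I_t,\qquad\E I_t\le1.
\]
Let $f^\star$ be the best expert and $Y=\sum_t(y_t(f^\star)-z_t(f^\star))$. On nonnegative vectors, multiplicative weights has regret at most $\frac{\ln d}\eta+\frac\eta2\sum_t\ip{p_t,y_t^2}$. Hence $r\le\frac{\ln d}\eta+\frac{3\eta}2\sum_tI_t+Y$. The inequality $e^x\le1/(1-x)$ for $x<1$ shows that $e^{\eta y_t(f^\star)}$ has conditional mean at most $1+\eta z_t(f^\star)$. So $\E e^{\eta Y}\le1$ and $\E Y^+\le1/\eta$. Taking $\eta=\sqrt{\ln d/T}$ completes the proof.
\end{proof}

By Corollary~\ref{cor:rate}, the fair rate with complaints is $\min\{T,\sqrt{dT}+T^{2/3}\}$, up to powers of $\ln d$. For $d=T$ and large $T$, Theorems~\ref{thm:lower} and~\ref{thm:examples}(c) give $V(T)\ge cT$. Thus the positive result of \cite{BGLS18} fails on this problem, although regret $O(\sqrt{T\ln T})$ is achievable.

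\subsection{All finite games}

We now fix an arbitrary problem, not necessarily rich, and let $T$ grow. In this subsection constants may depend on the problem.

The \emph{cell} of an expert is the set of outcome distributions for which it is best. An expert is \emph{Pareto optimal} if its cell has full dimension, and these cells cover the simplex. Let $[f]$ be the set of experts with the same loss function as $f$. Call a set $S\subseteq\F$ \emph{informative} if, for all Pareto optimal $f$ and $f'$, the function $\ell(f,\cdot)-\ell(f',\cdot)$ is a linear combination of the functions $z\mapsto Q_{a,z}(s)$ with $a\in S$. For $S=\F$ this is the global observability of \cite{BFP14}.

\begin{theorem}\label{thm:classification}
The fair rate is given by the first case that applies:
\[
V(T)=\begin{cases}
0&\text{if all Pareto optimal experts have the same loss function,}\\
\Theta(\sqrt T)&\text{if $[f]$ is informative for every Pareto optimal $f$,}\\
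\Theta(T^{2/3})&\text{if $\F$ is informative,}\\
\Theta(T)&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
Following a fixed expert is $0$-fair. This proves the first case and the upper bound in the last.

\paragraph{Upper bounds.}
Fix a Pareto optimal $f_0$. Playing a uniformly random member of an informative set gives a bounded unbiased estimate of $\ell(f,z_t)-\ell(f_0,z_t)$, simultaneously for all Pareto optimal $f$. For each group, run multiplicative weights over these experts on estimates $y_t$ obtained as follows.

In the second case, draw $f\sim p_t$, play a uniformly random member of $[f]$, and put $\gamma=1$. In the third case, put $\gamma=T^{-1/3}$ and use forced exploration as in \cite{CLS06}. With probability $\gamma$, play uniformly on $\F$ and divide the estimate by $\gamma$. Otherwise play from $p_t$ and set $y_t=0$.

In both cases $y_t$ is conditionally unbiased and $\E\|y_t\|_\infty^2=O(1/\gamma)$. With $\eta=\sqrt{\gamma/T}$, inequality \eqref{eq:mw} shows that the regret on the estimates has expected absolute value $O(\sqrt{T/\gamma})$. The cumulative estimation errors, for each expert and for the sequence $p_t$, are martingales of variance $O(T/\gamma)$. Sampling from $p_t$ contributes $O(\sqrt T)$, and forced exploration contributes at most $T^{2/3}$ in the third case. So $\E|r_A|$ and $\E|r_B|$ have the claimed order, and \eqref{eq:gap} applies.

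\paragraph{Pareto optimal experts are connected by rivals.}
Three distinct Pareto optimal loss functions cannot be collinear, since the middle one would not have a full-dimensional cell. Hence they tie only on a set of codimension at least two. A generic segment between interior points of two cells therefore changes cells only at interior points of the simplex that lie in exactly two distinct full-dimensional cells. A neighborhood of such a point is covered by these two cells, so their experts are $\kappa$-rivals for some $\kappa>0$.

It follows that every difference of Pareto optimal loss functions is a sum of differences $\Delta$ between rivals. If $S$ is not informative, then some such $\Delta$ lies outside the span in the definition. So there is a vector $v\in\mathbb R^\Z$ with
\begin{equation}\label{eq:invisible}
\Delta(v)\ne0\qquad\text{and}\qquad\sum_zv(z)Q_{a,z}=0\quad\text{for all }a\in S.
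\end{equation}
Summing over signals shows that $\sum_zv(z)=0$.

\paragraph{Lower bounds.}
Outside the first case there is a pair of rivals. Draw outcomes i.i.d.\ from the point of $[\mu,\mu']$ where they tie. Both are best in expectation, and the difference of their losses has positive variance. The central limit theorem gives regret $\Omega(\sqrt T)$.

For the last two cases, apply Lemma~\ref{lem:rivals} with $R=\alpha T=V(T)+\sqrt{T\ln d}$. In the third case, take a Pareto optimal $f$ for which $[f]$ is not informative, and take $v$ from \eqref{eq:invisible}. Choose a distribution $\nu$ of full support under which every expert outside $[f]$ is strictly worse than $f$. Part (a) of the lemma gives $\pi(\F\setminus[f])=O(R/T)$. For $\nu'=\nu+\epsilon v$ and small $\epsilon$, we have $h_a=0$ on $[f]$ and $h_a=O(\epsilon^2)$ elsewhere. Part (b) gives
\[
\epsilon=O\Big(\frac RT\big(1+R\epsilon^2\big)\Big).
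\]
Taking $\epsilon=R^{-1/2}$ yields $R=\Omega(T^{2/3})$. In the last case, use \eqref{eq:invisible} with $S=\F$ and any $\nu$ of full support. Now $H_\pi=0$, and a small constant $\epsilon$ yields $R=\Omega(T)$. In both cases the term $\sqrt{T\ln d}$ is negligible, so the bounds hold for $V(T)$.
\end{proof}

\section{Discussion}

A learner that preserves equalized error rates must keep accounts on every predictor, including those it has no reason to follow. With full information this is free. With partial feedback it costs the audit number, and for rich problems there is no further cost beyond ordinary regret, up to the logarithmic factor in the disparity. The complaint model shows that feedback which is fully adequate for learning may be inadequate for fairness.

Several questions remain open. The characterization covers $R\le\alpha T$. When the disparity must be much smaller than the average regret, a learner may equalize the groups by incurring the same excess loss on each, and we do not determine the resulting tradeoff. Without richness, we obtain the rate of each fixed game but not its dependence on the size of the game. Our auditor solves a convex problem whose size grows with the number of outcomes, so efficient versions for specific models would be useful. Finally, we do not know how much of the factor $\ln(dT)$ is necessary.

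\end{document}
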